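# Quantitative Automata over an Ordered Group Are Efficiently Learnable from Preferences Exactly When the Group Has Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when quantitative automata can be learned efficiently from preferences, for every valuation that multiplies state labels in a finitely generated ordered group. The answer depends only on the growth of the group. If growth is polynomial, our algorithm LAPIS learns the minimal automaton in deterministic polynomial time from preference queries and equivalence queries with weak feedback. This covers all nilpotent groups, and hence valuations that are sensitive to the order in which rewards arrive. If growth is not polynomial, no learner with polynomial-size automata as hypotheses succeeds with polynomially many queries. The lower bound is unconditional, holds for every ordering of the group, and persists when the learner only has to reproduce the teacher's preferences. Consequently, the exponential query bound of the QUINTIC algorithm can be replaced by a polynomial for sums and products over a fixed output alphabet, and cannot be for discounted sums. Acting well needs no growth condition: a learner can plan optimally in any sequence of deterministic finite-horizon tasks while receiving fewer corrections than the automaton has states.

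## 1 Introduction

An objective that depends on history can be written as a *deterministic quantitative automaton* (DQA). A DQA reads a sequence and aggregates the labels of the states it visits. People usually find it easier to compare two behaviors than to assign them numbers, so one would like to learn a DQA from comparisons.

Hsiung *et al.* [2026] posed this problem for a general aggregation operator and gave an algorithm, QUINTIC. They identified the central difficulty as *ambiguity*: a comparison relates two aggregates, and often leaves open whether two individual labels are equal. QUINTIC conjectures such equalities and backtracks with an SMT solver. Its query bound is exponential in the number of states, and is the same for every operator. This leaves open which operators make ambiguity inherently expensive.

We answer this question for all operators that are associative, invertible, and monotone in the continuation, that is, for all ordered groups. Efficient learning is possible exactly when the number of values obtainable in $R$ steps is polynomial in $R$. Neither commutativity nor the choice of ordering matters.

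Having few values does not by itself give an algorithm. The teacher may return ever longer counterexamples, each with a new value, and a counterexample does not say which conjecture was wrong. Our algorithm, LAPIS (**L**oop-**A**nchored **P**reference **I**nference of **S**tates), arranges that every run of a hypothesis depends on only a *constant* number of conjectures. Each conjecture names a few loops of the target. Pumping well-chosen loops multiplies the number of values with which the learner can reach one state. Polynomial growth allows this to happen only a constant number of times.

Our contributions are: (a) a polynomial-time learner for every group of polynomial growth, (b) a superpolynomial lower bound for every other ordered group, and (c) a planning algorithm that is efficient on both sides of this boundary.

## 2 Related Work

**Automata Learning from Preferences.** Shah *et al.* [2023] learn DFAs from preference and membership queries, and Rahmani and Fu [2025] learn preference automata from a fixed sample. REMAP [Hsiung *et al.*, 2025] learns Moore machines from comparisons of final labels. These models have finitely many values. The closest work is QUINTIC, whose query model we adopt. For $n$ states, its bound on equivalence queries is $n^2|\Sigma^O|^n$ times a Stirling number, where $\Sigma^O$ is the output alphabet.

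**Automata Learning from Values.** When the teacher reports values, $L^*$ [Angluin, 1987] extends to weighted automata [Bergadano and Varricchio, 1996], subsequential transducers [Vilar, 1996], and transducers over monoids [Aristote, 2024]. Growth plays no role there. Over a group, two value queries reveal a label.

**Sources of the Techniques.** To learn one-counter automata from minimal counterexamples, Mathew *et al.* [2025] guess a pumpable factor and explore from the pumped sequences in parallel. Our anchors adapt that idea. We add the nesting of such guesses, the growth argument that bounds the nesting depth, and the assignment of blame under weak feedback. Testing transitions on suffixes of a counterexample goes back to Rivest and Schapire [1993]. Lemma 2 uses the standard pigeonhole construction of almost invariant (Følner) sets. Our adversary follows the approximate fingerprint method of Angluin [1990], which concerns equivalence queries alone and must here also defeat preference queries.

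## 3 Problem Formulation

Fix a group $G$ with identity $1$ and a finite generating set. Let $B(R)$ be the set of products of at most $R$ generators and inverses of generators. The group has *polynomial growth* if there is an integer $D$ with $|B(R)|\le R^D$ for all $R\ge2$. It is *ordered* if it carries a total order in which $g<g'$ implies $hg<hg'$. Thus a common past never reverses the ranking of two future values.

A DQA over $G$ is $\mathcal A=\langle Q,q_0,\Sigma,\delta,L\rangle$, with transitions $\delta:Q\times\Sigma\to Q$ and labels $L:Q\to G$. If a sequence $s$ visits $q_0,\dots,q_{|s|}$, then
$$\mathcal A(s)=L(q_0)L(q_1)\cdots L(q_{|s|}).$$
We write $s_{:a}$ for the prefix of length $a$, $s_{a:}$ for the rest, and $\varepsilon$ for the empty sequence.

The target $\mathcal V$ is a DQA with $n$ states and labels in $B(W)$. The learner knows $G$ and $\Sigma$, but not $n$ or $W$. Its hypotheses are DQAs over $G$.

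**Definition 1** (Preference Query)**.** *$\mathbf{prefQ}(s,s')$ reports whether $\mathcal V(s)$ is less than, equal to, or greater than $\mathcal V(s')$.*

**Definition 2** (Equivalence Query)**.** *$\mathbf{equivQ}(\mathcal H)$ returns a counterexample if one exists, and otherwise accepts. There are three kinds of feedback.*

- *Weak: a sequence $c$ with $\mathcal H(c)\ne\mathcal V(c)$.*
- *Strong: such a sequence, together with $\mathcal V(c)$.*
- *Ordinal: a pair of sequences that $\mathcal H$ and $\mathcal V$ compare differently.*

The first two kinds are those of QUINTIC. The third models a teacher who has only preferences. A learner succeeds when a hypothesis is accepted. A bound is *polynomial* if, at every point of the run, it is polynomial in $n$, $W$, $|\Sigma|$, and the length $m$ of the longest counterexample so far. Constants may depend on $G$.

### 3.1 Preliminaries

**Valuations as Groups.** Summation of integers is the case $G=\mathbb Z$, with $W$ the largest absolute label. Summation of reals, or multiplication of positive reals, over a fixed finite alphabet gives $G\cong\mathbb Z^k$.

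For a noncommutative example, encode a reward $r$ as $(r,1,0)$, and put
$$(x,y,z)(x',y',z')=(x+x',\;y+y',\;z+z'+xy').$$
The lexicographic order ranks behaviors by total reward, then by length, and then by how early the reward is collected. This is the Heisenberg group. Like all finitely generated nilpotent groups, it has polynomial growth [Wolf, 1968]. In contrast, the maps $x\mapsto x+1$ and $x\mapsto\gamma x$ with $0<\gamma<1$, which describe discounting, generate a group of exponential growth.

**Polynomial Growth.** A group of polynomial growth has a nilpotent subgroup of finite index [Gromov, 1981]. A finitely generated nilpotent group has a subgroup of finite index that embeds in some $\mathrm{UT}_k(\mathbb Z)$, the group of upper unitriangular integer matrices [Segal, 1983]. When $G$ has polynomial growth, we therefore fix a finite-index subgroup $G_0\le\mathrm{UT}_k(\mathbb Z)$. The induced representation embeds $G$ in a group of integer matrices, so we can compute in $G$ and list $B(R)$ in polynomial time.

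**Shifts.** If $u$ and $u'$ reach the same target state, then for every sequence $e$,
$$\mathcal V(u)=g\,\mathcal V(u')\quad\Longrightarrow\quad\mathcal V(ue)=g\,\mathcal V(u'e).\tag{1}$$

**Observational Equivalence.** For a finite set $E$ of suffixes, write $u\approx_E u'$ if $\mathcal V(ue)=\mathcal V(u'e)$ for all $e\in E$. Testing this takes $|E|$ preference queries. Sequences with the same state and the same value are equivalent. Hence the number of classes among sequences of length at most $\Lambda$ is at most
$$n\,|B(W(\Lambda+1))|.\tag{2}$$

**Minimization.** The initial label is $\mathcal A(\varepsilon)$, and the label reached by $s\sigma$ is $\mathcal A(s)^{-1}\mathcal A(s\sigma)$. Two DQAs therefore have the same values exactly when they are equivalent as Moore machines. Moore minimization yields the unique minimal DQA.

## 4 LAPIS

Let $G$ have polynomial growth. LAPIS (Algorithm 1) maintains a suffix set $E$ and a scale $R$, which it doubles when necessary. With the constants $t$ and $C$ of Lemma 1 below, its parameters are
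$$\ell=R^3,\qquad J=2R^{C+1},\qquad d=D(C+7)+1.$$
They bound the length of an exploration, the amount of pumping, and the nesting depth of conjectures. The depth $d$ is a constant.

### Anchors and Links

**Definition 3** (Anchor)**.** *An anchor is a family of sequences $U=(u_g)_{g\in P}$, indexed by a finite set $P\subseteq G$ that contains $1$. It is* sound *if all the $u_g$ reach the same target state and $\mathcal V(u_g)=g\,\mathcal V(u_1)$.*

A sound anchor lets the learner shift the value of a continuation by a known amount. Two continuations with different values can then be brought to a tie.

To *explore* $U$, start with $S=\{\varepsilon\}$. Process each $s\in S$ with $|s|<\ell$ and each $\sigma\in\Sigma$, in breadth-first order. Search for $s'\in S$ and $g,g'\in P$ such that
$$u_g\,s\sigma\;\approx_E\;u_{g'}\,s'.\tag{3}$$
If there are none, add $s'=s\sigma$ to $S$ and take $g=g'=1$, so that (3) holds trivially. In both cases, record one instance of (3) as the *link* from $s$ to $s'$ on $\sigma$. Its *shift* is $g^{-1}g'$.

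The resulting set $S$ is prefix-closed, and by construction
$$u_g\,s\not\approx_E u_{g'}\,s'\qquad\text{for all distinct }s,s'\in S\text{ and all }g,g'\in P.\tag{4}$$
Members of $S$ of length $\ell$ are called *exits*. They have no outgoing links.

### The Conjecture Tree

The root of the tree is the anchor with $P=\{1\}$ and $u_1=\varepsilon$. Every node is explored. A node at depth less than $d$ has one child for each exit $s$ and each *conjecture* at $s$. A conjecture consists of a position $a_0\in[0,\ell]$, positions $a_1,\dots,a_t\in[a_0,\ell]$, and elements $g_1,\dots,g_t\in B(R^5)$.

Let $z_j$ be the factor of $s$ between positions $a_0$ and $a_j$. The conjecture asserts that $z_j$ is a loop of the target whose insertion shifts the value by $g_j$. Put $T=\{g_1,\dots,g_t\}$, and let $T^{\le J}$ be the set of products of at most $J$ elements of $T$. The child is indexed by $P'=P\,T^{\le J}$. For each $g'\in P'$, choose one factorization $g'=g\,g_{j_1}\cdots g_{j_k}$ with $g\in P$ and $k\le J$, and set
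$$u'_{g'}=u_g\;s_{:a_0}\;z_{j_1}\cdots z_{j_k}\;s_{a_0:}.\tag{5}$$
For $g'=1$ choose the trivial factorization, so that $u'_1=u_1s$. Breadth-first search in $G$ finds $P'$ and the factorizations.

### From Conjectures to Hypotheses

A *place* is a pair $\pi=(U,s)$, where $U$ is a node and $s$ is a member of its set $S$ that is not an exit. Its *access sequence* is $w_\pi=u_1s$. A *guess* is a pair $(\pi,x)$ with $x\in B(R^5)$. It is *true* if $x=\mathcal V(w_\pi)$.

**Definition 4** (Selection)**.** *A selection consists of the root, one child for every exit of every selected node, and one guess $(\pi,x_\pi)$ for every place of every selected node.*

In particular, a node at depth $d$ that has an exit cannot be selected.

A selection defines an automaton on its places, starting at $\pi_0=(\text{root},\varepsilon)$. On reading $\sigma$ at $\pi=(U,s)$, it follows the link to $s'$. The next place $\pi'$ is $(U,s')$, or, if $s'$ is an exit, $(U',\varepsilon)$ for the selected child $U'$. In both cases $w_{\pi'}=u_1s'$.

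If the link has shift $h$, the transition gets weight $x_\pi^{-1}h\,x_{\pi'}$. We obtain a DQA $\mathcal H$ by letting each state remember the last transition and carry its weight as a label. The initial label is $x_{\pi_0}$. If a sequence $c$ uses links with shifts $h_1,\dots,h_k$ and ends at $\pi$, the product telescopes:
$$\mathcal H(c)=h_1\cdots h_k\,x_\pi.\tag{6}$$
Of all the guesses along the run, only the last affects the value.

### Counterexample Processing

Let $c=\sigma_1\cdots\sigma_k$ be a counterexample. For each $j$, take the link (3) used to read $\sigma_j$, append $c_{j:}$ to both sides, and ask whether the results tie. If some pair does not tie, that link *fails*. LAPIS then adds the suffix to $E$ and rebuilds the tree. If no link fails, LAPIS *refutes* the guess at the place where $c$ ends.

**Algorithm 1** LAPIS

```
1: for R = 2, 4, 8, ... do
2:    E ← {ε}
3:    build the conjecture tree for R and E; mark no guess as refuted
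4:    while some selection contains no refuted guess do
5:       H ← the DQA of such a selection
6:       if equivQ(H) accepts then return Minimize(H)
7:       c ← the counterexample
8:       if a link on the run of c fails on its suffix e then
9:          E ← E ∪ {e}; goto line 3
10:      refute the guess at the place where c ends
```

Line 4 needs no solver. Call a node *live* if each of its places has an unrefuted guess and each of its exits has a live child. One bottom-up pass finds the live nodes, and a suitable selection exists exactly when the root is live.

## 5 Theoretical Guarantees of LAPIS

**Theorem 1** (Growth Dichotomy)**.** *For a finitely generated ordered group $G$, the following are equivalent.*

1. *$G$ has polynomial growth.*
2. *The minimal DQA of the target can be learned in deterministic polynomial time under weak feedback.*
3. *Under strong feedback, some learner succeeds with polynomially many queries and polynomial-size hypotheses.*
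4. *Under ordinal feedback, some learner succeeds with polynomially many queries and polynomial-size hypotheses.*

*In statements 3 and 4, the learner may use unlimited computation and randomness, and need only succeed with probability $1/2$.*

Statement 2 implies statement 3. This section derives statements 2 and 4 from polynomial growth. Section 6.1 shows that statements 3 and 4 fail without it.

**Theorem 2** (Minimalism and Complexity)**.** *Let $G$ have polynomial growth. (a) Under weak feedback, LAPIS returns the minimal DQA of the target in polynomial time. Its number of equivalence queries is polynomial in $n$ and $W$ alone, and it uses preference queries only to test equality. (b) Under ordinal feedback, a variant succeeds in polynomial time given a SAT oracle.*

We first show that a constant number of elements of a set generate a large part of it by short products.

**Lemma 1** (Few Generators)**.** *There are positive integers $t$ and $C$ such that the following holds for all sufficiently large $R$. Every $X\subseteq G_0\cap B(R^5)$ has subsets $T$ and $X'$, with $|T|\le t$ and $|X'|\ge|X|/\sqrt R$, such that each element of $X'$ is a product of at most $R^C$ elements of $T\cup T^{-1}$.*

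*Proof.* In fixed dimension, a product of $p$ unitriangular matrices with entries bounded by $M$ has entries bounded by a polynomial in $pM$. Since $G_0$ has finite index, each element of $X\cup X^{-1}$ is a product of $O(R^5)$ fixed generators of $G_0$. Thus any product of $R^{O(1)}$ elements of $X\cup X^{-1}$ has entries of size $R^{O(1)}$.

List the $\nu$ matrix positions above the diagonal in order of distance from the diagonal. Let $H_i$ be the group of unitriangular integer matrices that vanish at the first $i-1$ positions. The $i$th entry is a homomorphism $\phi_i:H_i\to\mathbb Z$ with kernel $H_{i+1}$, and $H_{\nu+1}=\{1\}$.

We proceed in stages $i=1,\dots,\nu$. Before stage $i$, every $x\in X'$ has a factorization $x=p_xy_x$, where $y_x\in H_i$ and $p_x$ is a product of $R^{O(1)}$ elements of $T\cup T^{-1}$. Initially $X'=X$, $T=\emptyset$, and $p_x=1$. Since $y_x=p_x^{-1}x$, the integers $\phi_i(y_x)$ have size $R^{O(1)}$.

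If all these integers are zero, the stage changes nothing. Otherwise, choose $x_1\in X'$ with $a=\phi_i(y_{x_1})\ne0$. Color each $x\in X'$ by $\gcd(a,\phi_i(y_x))$. By the divisor bound [Hardy and Wright, 1979, Theorem 315], there are $R^{o(1)}$ colors. Replace $X'$ by a largest color class, say of color $b$. Choose $x_2$ in this class, and add $x_1$ and $x_2$ to $T$.

Bézout's identity gives integers $\alpha,\beta$ of size $R^{O(1)}$ such that $z=y_{x_1}^{\alpha}y_{x_2}^{\beta}$ satisfies $\phi_i(z)=b$. The element $z$ is a product of $R^{O(1)}$ elements of $T\cup T^{-1}$. For $x\in X'$, put $j=\phi_i(y_x)/b$. Then $x=(p_xz^j)(z^{-j}y_x)$ is the factorization required for the next stage.

After the last stage, $y_x=1$ for all $x\in X'$. There are constantly many stages, so $|T|\le2\nu$ and $|X'|\ge|X|/R^{o(1)}$. ∎

A loop can be inserted but cannot be traversed backwards. The next lemma removes the need for inverses.

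**Lemma 2** (Expansion)**.** *Let $P,T,X'\subseteq G$ be finite, with $P\ne\emptyset$ and $|X'|\ge2R$. Suppose that the sets $Px$, for $x\in X'$, are pairwise disjoint, and that each $x\in X'$ is a product of at most $R^C$ elements of $T\cup T^{-1}$. Then $|P\,T^{\le J}|\ge R|P|$.*

*Proof.* Suppose not. The sets $A_j=P\,T^{\le j}$ increase with $j$, so some $j<J$ satisfies
$$|A_{j+1}\setminus A_j|<\frac{R|P|}{J}=\frac{|P|}{2R^C}.$$
Put $A=A_j$ and $f(x)=|Ax\setminus A|$. For $g\in T$ we have $Ag\subseteq A_{j+1}$, and hence $f(g)<|P|/(2R^C)$. Right multiplication preserves cardinality, so $f(x^{-1})=f(x)$ and $f(xy)\le f(x)+f(y)$.

It follows that $f(x)\le|P|/2$ for every $x\in X'$. Since $P\subseteq A$, at least half of each $Px$ lies in $A$. Disjointness gives $|A|\ge|X'||P|/2\ge R|P|$, a contradiction. ∎

Call a selection *correct* if all its anchors are sound and all its guesses are true.

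**Lemma 3** (Completeness)**.** *There is a constant $R_0$ such that, for every $R\ge\max(n,W,R_0)$ and every $E$, the conjecture tree has a correct selection.*

*Proof.* At depth $i$ we have $|u_1|=i\ell$. Every sequence $u_1s$ with $s\in S$ therefore has its value in $B((d+2)R^4)$. For large $R_0$, these values and their quotients lie in $B(R^5)$. In particular, the true guess is available at every place.

Let $U$ be a sound anchor at depth less than $d$, and let $s$ be an exit. We claim that $s$ has a sound child with $|P'|\ge R|P|$.

Put $v_a=\mathcal V(u_1s_{:a})$ for $0\le a\le\ell$. By pigeonhole, there is a set $I$ of at least $R^2/[G:G_0]$ positions on which both the state reached by $u_1s_{:a}$ and the coset $G_0v_a$ are constant.

The sets $Pv_a$, for $a\in I$, are pairwise disjoint. Indeed, suppose $gv_a=g'v_b$ with $a\ne b$ and $g,g'\in P$. By soundness and (1), the sequences $u_gs_{:a}$ and $u_{g'}s_{:b}$ have the same state and the same value. Since $S$ is prefix-closed, this contradicts (4).

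Let $a_0=\min I$ and $X=\{v_av_{a_0}^{-1}:a\in I\}$. Then $X\subseteq G_0\cap B(R^5)$, $|X|=|I|$, and the sets $Px$ for $x\in X$ are pairwise disjoint. Lemma 1 gives $T$ and $X'$, with $|X'|\ge2R$ when $R_0$ is large. Lemma 2 then gives $|P\,T^{\le J}|\ge R|P|$.

List the elements of $T$, with repetitions if necessary, as $g_j=v_{a_j}v_{a_0}^{-1}$ with $a_j\in I$. These data form a conjecture. To see that its child is sound, put $p=u_1s_{:a_0}$. The sequences $p$ and $pz_j$ reach the same state, so (1) gives $\mathcal V(pz_je)=g_j\mathcal V(pe)$ for every $e$. In (5), replace $u_g$ by $u_1$ and then delete the loops from left to right. The final state does not change, and
$$\mathcal V(u'_{g'})=g\,g_{j_1}\cdots g_{j_k}\,\mathcal V(u_1s)=g'\,\mathcal V(u'_1).$$
This proves the claim.

The root is sound. Starting there, select such a child at every exit. A node selected at depth $i\le d$ has $|P|\ge R^i$. It also has $P\subseteq B(dJR^5)\subseteq B(R^{C+7})$, so $|P|\le R^{D(C+7)}=R^{d-1}$. Depth $d$ is therefore never reached, and every exit of a selected node receives a child. Adding the true guesses completes the selection. ∎

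**Lemma 4** (Blame)**.** *Suppose that no link fails on the run of $c$ in $\mathcal H$, and that the guess used at the end of the run belongs to some correct selection. Then $\mathcal H(c)=\mathcal V(c)$.*

*Proof.* Let the run visit $\pi_0,\dots,\pi_k$. Every node on the run is the final node or one of its ancestors. These nodes all belong to the correct selection, so they are sound.

Let (3) be the $j$th link. Since it does not fail, $\mathcal V(u_gs\sigma_jc_{j:})=\mathcal V(u_{g'}s'c_{j:})$. By (1), this says
$$\mathcal V(w_{\pi_{j-1}}\,c_{j-1:})=h_j\,\mathcal V(w_{\pi_j}\,c_{j:}).$$
Chaining these identities gives $\mathcal V(c)=h_1\cdots h_k\,\mathcal V(w_{\pi_k})$. The final guess is true, so this equals $\mathcal H(c)$ by (6). ∎

*Proof of Theorem 2.* (a) Fix a scale $R$. Both sides of every instance of (3) have length at most $\Lambda=(d+1)(J+1)\ell$. Let $\Theta$ be the bound (2) for this length. It is polynomial in $n$, $W$, and $R$.

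Each execution of line 9 splits a class of $\approx_E$ on these sequences. Hence the tree is built at most $\Theta$ times, and $|E|\le\Theta$. By (4), each node has $|S|\le\Theta$. It therefore has at most $\Theta(\ell+1)^{t+1}R^{5Dt}$ children and at most $\Theta R^{5D}$ guesses. Its index set lies in $B(dJR^5)$. The depth is constant, so the tree has polynomial size and can be built in polynomial time.

Each rejected hypothesis either causes a rebuild or refutes a new guess. The scale therefore ends after a number of equivalence queries polynomial in $n$, $W$, and $R$.

Once $R\ge\max(n,W,R_0)$, every tree has a correct selection by Lemma 3. By Lemma 4, none of its guesses is ever refuted. The condition of line 4 then always holds, and the scale can end only in acceptance. Minimization returns the minimal DQA.

(b) Given a wrongly compared pair, test the links on both runs. If one fails, rebuild as before. Otherwise, forbid the two final guesses from being selected together. If they coincide, this forbids a single guess. At least one of the two sequences has a wrong value, so by Lemma 4 no correct selection is excluded.

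There are polynomially many pairs of guesses, and every round without a rebuild forbids a new one. Finding a selection that avoids the forbidden pairs is a SAT instance of polynomial size. The rest of the argument is unchanged. ∎

**Corollary 1** (Sum, Product, and Average)**.** *Over any fixed finite output alphabet, summation, product (of positive labels), and average automata are learnable in polynomial time under weak feedback.*

*Proof.* Summation and product take place in finitely generated abelian groups. For the average, encode the label $r$ as $(r,1)$. Two values are then equal exactly when the sequences tie and have the same length. Keep only the conjectures and guesses whose second coordinates are correct, which the learner can check from lengths. Correct selections from Lemma 3 survive. The two sides of each link have equal length, so every hypothesis label has second coordinate $1$. Each hypothesis is thus an average automaton. ∎

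## 6 Beyond Polynomial Growth

### 6.1 Lower Bound

When values are plentiful, a target can use them to record almost its entire input. Ties between different behaviors then disappear, and the last label can be compared only within small sets of sequences.

**Theorem 3** (Query Lower Bound)**.** *Let $G$ be ordered, let $k,r\ge1$, and let $M\ge2$ be a power of two. Put $N=M^k$ and $K=2r(k+2)$, and suppose that $|B(R)|>36N^{2K}$. There is a distribution on targets over $\Sigma=\{0,1\}$, with $O(rk^3N^2\log N)$ states and labels in $B(2KR)$, that has the following property. Under strong or ordinal feedback, for any learner whose hypotheses have fewer than $N^{k/2}$ states, the teacher can reject every hypothesis among the first $Z$ queries with probability at least $1-ZM^{-r}$. It does so with counterexamples of length $O(rk\log N)$.*

Write $[N]=\{0,\dots,N-1\}$. Let $\eta_1<\eta_2<\eta_3<\eta_4$ be the four least elements of $B(2KR)$ that exceed $1$. They exist because the powers of a generator or inverse generator exceeding $1$ are increasing.

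**Lemma 5** (Separation)**.** *There are elements $c_{i,x}\in B(R)$, for $1\le i\le K$ and $x\in[N]$, such that the products $c_{1,x_1}\cdots c_{j,x_j}$, over all tuples of length $0\le j\le K$, are distinct. Moreover, any two such products $p<p'$ satisfy $p\,\eta_4<p'$.*

*Proof.* Let $F$ consist of $1$, the four $\eta_j$, and their inverses. Call a family *separated* if $y^{-1}y'\notin F$ for any two of its members. Left multiplication preserves this property.

Start with $Y_{K+1}=\{1\}$. For $i=K,\dots,1$, build a separated family
$$Y_i=\{1\}\cup\bigcup_{x\in[N]}c_{i,x}Y_{i+1}$$
by adding one translate at a time. The translate $cY_{i+1}$ may be added unless $y^{-1}cy'\in F$ for some $y$ already present and some $y'\in Y_{i+1}$. Each family has at most $2N^K$ members, so at most $9(2N^K)^2<|B(R)|$ choices of $c$ are excluded.

The products in the statement form $Y_1\subseteq B(KR)$. If $p<p'$, then $p^{-1}p'$ lies in $B(2KR)$, exceeds $1$, and is not in $F$. It therefore exceeds $\eta_4$. ∎

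**The Input Format.** An *item* is an element of $[N]$ written in $\log_2N$ bits. A *block* consists of $k+3$ items
$$(\textit{hint},\;x_0,\dots,x_{k-1},\;i,\;y),$$
where the hint and $i$ are read modulo $k$. The *answer* of the block is $1$ if $x_i=y$, and $0$ otherwise. A *half* consists of $r$ blocks. It is *unanimous* if they all have the same answer.

An input consists of a *role* bit $\rho$, half 0, half 1, and one last bit. Later bits are ignored. The $K$ items other than hints are *public*. A complete input is *valid* if half $\rho$ is unanimous and the hint equals $i$ in each block of that half.

**The Targets.** Choose independent, uniformly random functions $f_1,\dots,f_r:[N]\to[M]$. The *estimate* for half 1 is $1$ if $f_j(x_i)=f_j(y)$ in its $j$th block for every $j$, and is $0$ otherwise.

When the $j$th public item is completed with value $x$, the target emits $c_{j,x}$. On the last bit it emits the label below. All other labels are $1$.

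| Input | Last label |
|---|---|
| invalid | $\eta_1$ |
| valid, role 0, estimate equals the answer of half 0 | $\eta_2$ |
| valid, role 1 | $\eta_3$ |
| valid, role 0, estimate differs from the answer of half 0 | $\eta_4$ |

The automaton stores its position, the current item, two indices, and constantly many bits. In half $\rho$ it also stores the item named by the hint. In role 0 and half 1 it instead stores $k$ hash values, for which there are $M^k=N$ possibilities. This gives the stated number of states.

Let $\mathcal V^*$ be the function obtained by replacing each $f_j$ with the identity. It does not depend on the random choices.

**Lemma 6** (Predictable Answers)**.** *Any fixed pair of sequences is compared differently by $\mathcal V$ and $\mathcal V^*$ with probability at most $M^{-r}$. The same bound holds for the event $\mathcal V(c)\ne\mathcal V^*(c)$, for any fixed $c$ whose half 1 is unanimous.*

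*Proof.* If half 1 is unanimous with answer 1, the estimate is always correct. If it is unanimous with answer 0, the estimate errs only on $r$ independent collisions, which has probability $M^{-r}$. This proves the second claim.

Every value has the form $p\eta$. Here $p$ is the product for the completed public items, and $\eta\in\{1,\eta_1,\dots,\eta_4\}$. If two sequences have different tuples of completed public items, Lemma 5 determines their comparison from $p$ alone. Otherwise, the comparison is determined by $\eta$.

Only valid inputs of role 0 have a random $\eta$. Two of them with the same public items tie, and their $\eta$ always exceeds $1$ and $\eta_1$. The only remaining case compares such an input with a valid input of role 1 having the same public items. In that case half 1 is unanimous, and the second claim applies. ∎

**Lemma 7** (Small Hypotheses Err)**.** *Every DQA $\mathcal H$ with fewer than $N^{k/2}$ states compares some pair differently from $\mathcal V^*$. The pair can be chosen to have unanimous halves and no bits after the last bit.*

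*Proof.* Consider any deterministic automaton with fewer than $N^k$ states, and any starting state. We claim that there are two unanimous halves, with answers 0 and 1 and with all hints zero, that lead to the same state. Build them block by block. After the zero hint, two different lists $x,x'\in[N]^k$ lead to the same state. Continue both with the same $(i,y)$, where $y=x_i\ne x'_i$. The two blocks have opposite answers and end in the same state, which proves the claim.

For a half $w$, let $\bar w$ be the same half with correct hints. Apply the claim to $\mathcal H$ after the role bit 1, obtaining halves $w^0$ and $w^1$. Let $q^a$ be the state reached by $0\,\bar w^a$. Apply the claim again to $\mathcal H\times\mathcal H$ from $(q^0,q^1)$, obtaining halves $z^0$ and $z^1$. For $a,b\in\{0,1\}$, put
$$u_{ab}=0\,\bar w^a z^b,\qquad v_{ab}=1\,w^a\bar z^b.$$
The state of $\mathcal H$ after $u_{ab}$ depends only on $a$. Its state after $v_{ab}$ depends only on $b$. Let $\alpha_a$ and $\beta_b$ be the respective labels emitted on a further bit 0.

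The sequences $u_{ab}$ and $v_{ab}$ tie under $\mathcal V^*$. If $\mathcal H$ breaks one of these four ties, we are done. Otherwise, $\mathcal H$ compares $u_{ab}0$ with $v_{ab}0$ as $\alpha_a$ compares with $\beta_b$. Under $\mathcal V^*$, the sequence $u_{ab}0$ is worse when $a=b$ and better when $a\ne b$. Agreement on all four pairs would give
$$\alpha_0<\beta_0<\alpha_1<\beta_1<\alpha_0,$$
which is impossible. ∎

*Proof of Theorem 3.* Fix the learner's random bits, and simulate it against $\mathcal V^*$. Under ordinal feedback, answer each hypothesis with the pair from Lemma 7. Under strong feedback, return a member of that pair on which $\mathcal H$ differs from $\mathcal V^*$, together with its value under $\mathcal V^*$.

This transcript does not depend on the functions $f_j$. By Lemma 6, each answer is legitimate for the random target except with probability $M^{-r}$. A union bound over the first $Z$ queries finishes the proof. ∎

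*Proof of Theorem 1, completed.* Suppose that $G$ does not have polynomial growth. Suppose also that, over the binary alphabet, a learner's number of queries and hypothesis size are at most $(2nWm)^c$.

Fix $k>8c$ and $r=k^2$, so that $K$ is a constant. There are arbitrarily large $R$ with $|B(R)|>36R^{2K}$. Let $M$ be the largest power of two with $N=M^k\le R$, so that $R<2^kN$. In Theorem 3 we then have
$$n=O(N^2\log N),\qquad W=O(N),\qquad m=O(\log N).$$
For large $R$, this gives $(2nWm)^c\le N^{4c}<N^{k/2}$. Since $M^r=N^k$, the learner succeeds with probability at most $N^{4c-k}<1/2$ on the random target. Statements 3 and 4 therefore fail. ∎

### 6.2 Exponential Growth and Discounted Summation

The discounted sum $\sum_j\gamma^jL(q_j)$ fixes the discount applied at each step, so it needs its own version of Lemma 5.

**Corollary 2** (Exponentially Many Queries)**.** *Consider either an ordered group of exponential growth, or discounted summation with any fixed $\gamma\in(0,1)$ and a suitable fixed output alphabet. For infinitely many $n$, a learner whose hypotheses have fewer than $n^{(\log_2n)/32}$ states needs $2^{n^{1/4}-1}$ queries to succeed with probability $1/2$ on all targets with at most $n$ states and $W\le n$. This holds under strong and under ordinal feedback.*

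*Proof.* Take $M=2$, $r=N=2^k$, and $n=N^4$. Under exponential growth, the hypothesis of Theorem 3 holds for some $R=O(K\log N)$. For large $k$, the number of states and the bound $2KR$ are both at most $n$, and the claim follows.

For discounted summation, choose integers $p$ and $A$ with $\gamma^p\le1/4$ and $A>6/(1-\gamma)$. Insert $p-1$ ignored bits between consecutive bits of the input format. Before the last bit, emit $A+1$ on each 1 of a public item, and emit $1$ elsewhere. On the last bit emit $j$ in place of $\eta_j$. Afterwards emit $0$.

Suppose two sequences differ at a public position that both reach, and let $\tau$ be the first such position. The sequence with bit 1 there wins by at least
$$\gamma^\tau\Big(A-\frac A3-\frac4{1-\gamma}\Big)>0.$$
If there is no such position, compare the two lengths, capped at the position of the last bit. If they differ, the longer sequence wins. If they agree, either the sequences tie or their last labels decide.

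The proof of Lemma 6 now applies. So does the proof of Lemma 7, even for hypotheses with arbitrary real labels, because it compares only sequences of equal length. The proof of Theorem 3 is unchanged. ∎

### 6.3 Planning Without Identification

A main reason to learn a DQA is to choose good behaviors. The lower bounds do not obstruct this goal.

A *task* is a finite acyclic graph with a source and with edges labeled by $\Sigma$. A *plan* is a path from the source to a sink. The learner receives tasks one at a time, asks preference queries, and proposes plans. If a proposal is not optimal, the teacher returns any strictly better plan as a *correction*. This feedback is in the spirit of coactive learning [Shivaswamy and Joachims, 2015].

**Theorem 4** (Planning)**.** *Let the target have $n$ states and take values in any ordered group, or be a discounted-sum automaton with arbitrary real labels. There is a learner that receives at most $n-1$ corrections in total, over any sequence of tasks. On a task with $e$ edges, each proposal and each correction costs $O(n^2e)$ preference queries and polynomial time.*

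*Proof.* For a sequence $s$ and a finite nonempty set $X$ of suffixes, let $\mathrm{best}(s,X)$ be the lexicographically first $x\in X$ that maximizes $\mathcal V(sx)$. For the valuations in the statement, this depends on $s$ only through the state it reaches.

The learner keeps a set $S$ of sequences that reach distinct states, initially $\{\varepsilon\}$. Given a task, it processes the vertices in reverse topological order. At a sink $v$ it sets $X_v=\{\varepsilon\}$. At any other vertex it sets
$$X_v=\{\sigma x: v\xrightarrow{\sigma}v',\ x\in E_{v'}\}.$$
In both cases it sets $E_v=\{\mathrm{best}(s,X_v):s\in S\}$. It proposes a path labeled $\mathrm{best}(\varepsilon,X_{\text{source}})$. Since $|E_v|\le n$, the cost is as stated.

Let a correction have label sequence $c$ and visit $v_0,\dots,v_k$. Suppose that $\mathrm{best}(c_{:j},X_{v_j})\in E_{v_j}$ for every $j$. Backward induction from $j=k$ then gives
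$$\max_{x\in X_{v_j}}\mathcal V(c_{:j}\,x)\ge\mathcal V(c)\qquad\text{for all }j.$$
At $j=0$, this says that the proposal was at least as good as $c$, a contradiction.

Hence, for some $j$, the best suffix for $c_{:j}$ differs from the best suffix for every $s\in S$. The prefix $c_{:j}$ therefore reaches a new state. The learner finds it with $O(ne)$ queries and adds it to $S$. This can happen at most $n-1$ times. ∎

## 7 Limitations and Conclusion

For valuations in a finitely generated ordered group, polynomial growth is the exact condition under which DQAs can be learned efficiently from preferences. The boundary is the same whether the learner must recover the values or only the preferences. Optimal planning remains efficient beyond it.

The degree of the polynomial for LAPIS depends on $G$ and is large, and we have not implemented the algorithm. Its running time is polynomial in $W$ rather than $\log W$. Its intermediate hypotheses may be larger than the target and may use labels outside the target's output alphabet, although its final output under weak feedback does neither. Under ordinal feedback it needs a SAT oracle, and we do not know whether that can be avoided.

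Our lower bounds concern learners whose hypotheses are DQAs. They do not address other representations, such as comparator automata [Bansal *et al.*, 2022]. Noisy teachers and non-invertible aggregation operators are also outside the classification.
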